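# A Short Convergence Proof for Single-Loop Penalty Methods in Bilevel Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PBRL-SL is a penalty method for bilevel reinforcement learning (RL) that takes one policy mirror descent step per outer iteration. Its proposers claim an average squared projected gradient of order $\tilde O(L_\lambda/K)$ after $K$ iterations, where $L_\lambda$ is the smoothness constant at penalty weight $\lambda$. We give a short, complete proof of this rate, without logarithms, for the same algorithm and assumptions. The proof measures tracking error by the square root of the largest statewise value gap.

The published statement cannot be proved literally, because it is false in two respects. Its tracker stepsize $\beta=\Theta(1/\lambda)$ can prevent convergence for large $\lambda$, and its bound omits the initial tracking error. We give counterexamples for both. Our theorem covers every $\beta>0$ and every initialization. It gives the claimed bound, with no extra term, when $\beta$ is any constant and the tracker starts at the initial policy.

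## 1 Introduction

In bilevel RL, a leader selects the parameter $x$ of a Markov decision process (MDP), and a follower answers with an optimal policy $\pi^\star(x)$. The leader's loss $f$ depends on both choices. Reward design and learning from human feedback are standard examples.

A penalty method minimizes $F_\lambda=f+\lambda p$, where $p(x,y)\ge0$ measures the suboptimality of a policy $y$. The gradient of $p$ involves $\pi^\star(x)$, which the method of Shen, Yang and Chen [2] approximates in an inner loop. PBRL-SL [1] substitutes a *tracker* that receives one policy mirror descent (PMD) update per iteration. Theorem 1 of [1] asserts that the stepsizes

$$\alpha=\Theta(1/L_\lambda),\qquad \beta=\Theta\big(\min\{1,\tau/(C_J\lambda)\}\big) \tag{1}$$

give

$$\frac1K\sum_{k=1}^K\|G_\lambda(x_k,y_k)\|^2\le\tilde O\Big(\frac{L_\lambda\,(F_\lambda(x_1,y_1)-\inf f)}{K}\Big), \tag{2}$$

and hence $\varepsilon$-stationarity in $\tilde O(\lambda\varepsilon^{-2})$ iterations. Here $G_\lambda$ is the projected gradient, $\tau$ is the regularization weight, and $C_J/\tau$ is a Lipschitz constant of $\pi^\star$.

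The argument in [1] is a sketch. It rests on a contraction-with-drift inequality for a Bregman distance, which is not proved there and is false as stated. We replace that distance by the square root of the value gap. This quantity bounds the policy error, contracts under PMD, and is Lipschitz in $x$. Each property takes a few lines, and summing two scalar inequalities then gives the rate.

The resulting theorem proves (2) for all $\lambda$ when $\beta$ is constant, and with the schedule (1) on any bounded range of $\lambda$. In both cases the initial tracking error must be accounted for. Section 3.7 shows that these qualifications are necessary.

## 2 Related Works

**Penalty methods for bilevel RL.** The Bellman penalty and its gradient formula are due to [2]. The algorithm, and the plan of bounding gradient bias by tracking error, come from [1]. Zeng et al. [3] and Gaur et al. [4] analyze stochastic single-loop actor–critic methods. Their algorithms and stationarity measures differ from those here, and their proofs must also control critics and sampling noise. We know of no earlier complete proof for PBRL-SL.

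**Policy mirror descent.** For a fixed regularized MDP, linear convergence has been proved with potentials combining value and Bregman terms [5, 6], and with an auxiliary sequence governed by a linear system [7, 8]. Our contraction step instead adapts the soft policy iteration argument of Bhandari and Russo [9], which builds on Kakade and Langford [10]. To apply it to PMD, we compare the update with a point on the segment toward the optimum. This device is familiar from Nesterov's analysis of composite gradient methods [11].

**Tracking a moving optimum.** Contraction-with-drift recursions are standard for strongly convex followers [12, 13]. The inner optimality gap serves as the tracking error in analyses of gradient descent–ascent under the Polyak–Łojasiewicz condition [14]. Our drift estimate adapts the classical perturbation argument for minimizers under quadratic growth [15, §4.4], applying it to the gap itself. The need for a sufficiently fast inner player is known in minimax optimization [16], and our linearization in Section 3.7 follows that approach.

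## 3 Methodology

### 3.1 Preliminaries and Notation

The MDP has finite state and action sets, rewards $r_x$, transitions $P_x$, and discount $\gamma\in[0,1)$. As in the analysis of [1], a policy is a collection of per-state distributions. Thus the policy class is $Y=\prod_sY_s$ with $Y_s\subseteq\Delta(\mathcal A)$. For $w\in Y$, the regularized values satisfy

$$V_x^w(s)=\langle w_s,Q_x^w(s,\cdot)\rangle-\tau h_s(w_s),\qquad Q_x^w(s,a)=r_x(s,a)+\gamma\,\mathbb E_{s'\sim P_x(\cdot|s,a)}V_x^w(s').$$

The norm $\|\cdot\|$ is Euclidean, and $|u-w|:=\max_s\|u_s-w_s\|$ for policies. We write $z=(x,y)\in X\times Y$. Gradients are taken along the affine hull of $X\times Y$, since orthogonal components do not affect projection onto this set. We omit $x$ when it is fixed.

The *advantage* of $q\in Y_s$ over $w$ is

$$A_s^w(q):=\langle q,Q^w(s,\cdot)\rangle-\tau h_s(q)-V^w(s),\qquad\text{so that } A_s^w(w_s)=0.$$

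Let $A^w(u)$ be the vector $(A_s^w(u_s))_s$, and let $P^u$ be the state transition matrix of $u$. The value equations give the performance difference identity

$$V^u-V^w=A^w(u)+\gamma P^u(V^u-V^w). \tag{3}$$

The only result we import is Bellman's optimality principle for compact $Y_s$ and continuous $h_s$ [17, §6.2]. It provides $\pi^\star=\pi^\star(x)\in Y$ such that $V^\star:=V^{\pi^\star}\ge V^w$ at every state for all $w\in Y$, and such that $\pi_s^\star$ maximizes $A_s^{\pi^\star}$ over $Y_s$.

### 3.2 The penalty function

Fix a state distribution $\rho$ with $\rho_{\min}:=\min_s\rho(s)>0$, and set

$$\hat p(x,y;w):=-\sum_s\rho(s)A^w_{x,s}(y_s),\qquad p(x,y):=\hat p(x,y;\pi^\star(x))\ge0 .$$

By the optimality principle, $p$ is the Bellman penalty of [1, 2]. The gradient of $\hat p$ with $w$ held fixed is the plug-in estimator of [1]:

$$\nabla_x\hat p=\sum_{s,a}\rho(s)\big(w_s(a)-y_s(a)\big)\nabla_xQ_x^w(s,a),\qquad \nabla_{y_s}\hat p=\rho(s)\big(\tau\nabla h_s(y_s)-Q_x^w(s,\cdot)\big).$$

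### 3.3 Why the value gap: intuition

PMD uses $Q^w$ rather than $Q^\star$. Strong convexity therefore pulls the tracker toward the greedy policy for $Q^w$, which need not be $\pi^\star$. The update does, however, improve the value at every state, so the value gap is the natural quantity to contract. The gap grows at least quadratically away from $\pi^\star$, and its square root can stand in for a distance.

### 3.4 The algorithm

Let $D_s$ be the Bregman divergence of $h_s$. Starting from $z_1\in X\times Y$ and a tracker $w_1\in Y$ (written $\tilde y_1$ in [1]), PBRL-SL repeats

$$w_{k+1,s}=\arg\max_{q\in Y_s}\Big\{A^{w_k}_{x_k,s}(q)-\tfrac1\beta D_s(q\,\|\,w_{k,s})\Big\}\quad\text{for all }s, \tag{4}$$

$$z_{k+1}=\operatorname{Proj}_{X\times Y}\big[z_k-\alpha\big(\nabla f(z_k)+\lambda\nabla\hat p(z_k;w_{k+1})\big)\big]. \tag{5}$$

This is Algorithm 1 of [1] written state by state, with $h$ and its divergence weighted by $\rho$ as in the penalty. Stationarity is measured by

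$$G_\lambda(z):=\tfrac1\alpha\big(z-\operatorname{Proj}_{X\times Y}[z-\alpha\nabla F_\lambda(z)]\big).$$

### 3.5 Assumptions

We need only the following parts of the hypotheses of [1].

**Assumption 3.1 (Regularity).** *$X$ and $Y$ are compact and convex, and $\tau>0$. Each $h_s$ is differentiable and 1-strongly convex on $Y_s$. Each $Q_x^w(s,a)$ is continuously differentiable in $x$.*

**Assumption 3.2 (Smoothness).** *On $X\times Y$, $f$ is $L_f$-smooth and $p$ is $L_p$-smooth, with $L_p>0$. The gradient $\nabla_xQ_x^w$ is Lipschitz in $w$, uniformly in $x$.*

Put $L_\lambda=L_f+\lambda L_p$. These assumptions supply two further constants, both independent of $\lambda$.

First, as a function of $y_s$, the penalty is $\rho(s)\tau h_s$ plus an affine term. Hence

$$D_s(q\|q')\le\tfrac{L_h}{2}\|q-q'\|^2,\qquad L_h:=L_p/(\tau\rho_{\min}). \tag{6}$$

Second, there is $M>0$ such that, for all $z,s,u,w$,

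$$\|\nabla\hat p(z;u)-\nabla\hat p(z;w)\|\le M|u-w|,\qquad \|\nabla_xV_x^u(s)-\nabla_xV_x^w(s)\|\le M|u-w|. \tag{7}$$

Indeed, by compactness, $r$, $Q$ and $\nabla_xQ$ are uniformly bounded and $h$ is Lipschitz. Identity (3) gives $\|V^u-V^w\|_\infty\le\|A^w(u)\|_\infty/(1-\gamma)=O(|u-w|)$, so $Q^w$ is Lipschitz in $w$. Both $\nabla\hat p$ and $\nabla_xV^w(s)=\sum_aw_s(a)\nabla_xQ^w(s,a)$ are therefore sums of products of bounded Lipschitz functions of $w$.

### 3.6 Main results

Define the gap and the tracking error by

$$\delta(x,w):=\max_s\big(V_x^\star(s)-V_x^w(s)\big),\qquad e(x,w):=\sqrt{2\delta(x,w)/\tau},$$

and put

$$t:=\frac{\beta\tau}{\beta\tau+L_h},\qquad \kappa:=\frac{(1-\gamma)t}{2}.$$

**Lemma 1 (The tracking error).** *Let $x,x'\in X$ and $y,w\in Y$, and let $w^+$ be the update (4) of $w$ at $x$. Then:*

- *(a) Distance:* $|w-\pi^\star(x)|\le e(x,w)$.
- *(b) Contraction:* $e(x,w^+)\le(1-\kappa)\,e(x,w)$.
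- *(c) Drift:* $e(x',w)\le e(x,w)+(2M/\tau)\|x'-x\|$.
- *(d) Bias:* $\|\nabla\hat p(x,y;w)-\nabla p(x,y)\|\le M\,e(x,w)$.

*Proof.* (a) The function $A_s^{\pi^\star}$ is $\tau$-strongly concave and attains its maximum $0$ at $\pi_s^\star$. By (3) and $V^w\le V^\star$,

$$V^w(s)-V^\star(s)\le A_s^{\pi^\star}(w_s)\le-\tfrac\tau2\|w_s-\pi_s^\star\|^2.$$

(b) Compare $w_s^+$ with the candidate $q=(1-t)w_s+t\pi_s^\star$ in (4). Using $D_s\ge0$, strong concavity and (6),

$$A_s^w(w_s^+)\ge A_s^w(q)-\tfrac1\beta D_s(q\|w_s)\ge tA_s^w(\pi_s^\star)+\tfrac t2\Big(\tau(1-t)-\tfrac{L_ht}{\beta}\Big)\|\pi_s^\star-w_s\|^2 .$$

The last term vanishes by the choice of $t$. The candidate $w_s$ shows also that $A^w(w^+)\ge0$. Writing $\delta=\delta(x,w)$ and applying (3) twice, we get, at every state,

$$V^{w^+}-V^w=\sum_{j\ge0}(\gamma P^{w^+})^jA^w(w^+)\ge A^w(w^+)\ge tA^w(\pi^\star)\ge t\,(V^\star-V^w-\gamma\delta).$$

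Thus $V^\star-V^{w^+}\le(1-t)\delta+t\gamma\delta=(1-2\kappa)\delta\le(1-\kappa)^2\delta$.

(c) Write $e=e(x,w)$, $e'=e(x',w)$ and $u=\pi^\star(x')$. By (7) and (a), the $x$-gradient of $V^u(s)-V^w(s)$ has norm at most $Me'$ throughout $X$. Therefore

$$V_{x'}^\star(s)-V_{x'}^w(s)\le V_x^u(s)-V_x^w(s)+Me'\|x'-x\|\le\delta(x,w)+Me'\|x'-x\|.$$

Maximizing over $s$ gives $e'^2\le e^2+(2M/\tau)e'\|x'-x\|$. If $e'\le e$, we are done. Otherwise, bound $e^2$ by $ee'$ and divide by $e'$.

(d) Now let $u=\pi^\star(x)$. At $x'$, all entries of $V^\star-V^u$ and $Q^{\pi^\star}-Q^u$ lie in $[0,\delta(x',u)]$. Since $e(x,u)=0$, part (c) gives

$$|p(x',y')-\hat p(x',y';u)|\le\delta(x',u)=O(\|x'-x\|^2).$$

Hence $\nabla p(x,y)=\nabla\hat p(x,y;u)$. Apply (7) and (a). ∎

**Theorem 1 (Convergence of PBRL-SL).** *Let Assumptions 3.1–3.2 hold, let $\lambda,\beta>0$, and let*

$$0<\alpha\le\min\Big\{\frac1{L_\lambda},\ \frac{\tau\kappa}{8M^2\lambda}\Big\}. \tag{8}$$

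*For any initialization, put $\Phi=F_\lambda(z_1)-\inf_{X\times Y}f$ and $\delta_1=\delta(x_1,w_1)$. Then, for all $K\ge1$,*

$$\frac1K\sum_{k=1}^K\|G_\lambda(z_k)\|^2\le\frac{12\,\Phi+4\lambda\delta_1}{\alpha K}.$$

*Proof.* Let $d_k=\|z_{k+1}-z_k\|/\alpha$ and $b_k=\lambda M\,e(x_k,w_k)$. Set $S=\alpha\sum_{k\le K}d_k^2$ and $B=\alpha\sum_{k\le K}b_k^2$.

By Lemma 1(b,d), the direction in (5) is within $b_k$ of $\nabla F_\lambda(z_k)$. By the projection inequality, its inner product with $z_{k+1}-z_k$ is at most $-\alpha d_k^2$. Smoothness and $\alpha L_\lambda\le1$ give

$$F_\lambda(z_{k+1})-F_\lambda(z_k)\le\alpha\big(-d_k^2+b_kd_k+\tfrac12d_k^2\big)\le\alpha\big(b_k^2-\tfrac14d_k^2\big).$$

Summing and using $F_\lambda\ge\inf f$, we obtain

$$S\le4\Phi+4B. \tag{9}$$

By Lemma 1(b,c) and (8), $b_{k+1}\le(1-\kappa)b_k+\kappa d_k/4$. Convexity of the square gives $b_{k+1}^2\le(1-\kappa)b_k^2+\kappa d_k^2/16$. Summing and using (8) again,

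$$B\le\frac{\alpha b_1^2}{\kappa}+\frac S{16}\le\frac{\lambda\delta_1}{4}+\frac S{16}. \tag{10}$$

Together, (9) and (10) give $B\le(\Phi+\lambda\delta_1)/3$. Projection is nonexpansive, so $\|G_\lambda(z_k)\|\le d_k+b_k$. Hence

$$\alpha\sum_{k\le K}\|G_\lambda(z_k)\|^2\le2S+2B\le8\Phi+10B\le12\Phi+4\lambda\delta_1 .\qquad∎$$

**Corollary 1 (The rate claimed in [1]).** *Fix $\beta_0>0$, let $\kappa_0$ be the corresponding value of $\kappa$, and fix $0<c\le\min\{1,\tau\kappa_0L_p/(8M^2)\}$. Take any $\lambda>0$, any $\beta\ge\beta_0$, and $\alpha=c/L_\lambda$. If $\delta_1\le C_0\,p(z_1)$, then*

$$\frac1K\sum_{k=1}^K\|G_\lambda(z_k)\|^2\le\frac{12+4C_0}{c}\cdot\frac{L_\lambda\,(F_\lambda(z_1)-\inf f)}{K}.$$

*If $w_1=y_1$, one can take $C_0=1/((1-\gamma)\rho_{\min})$. For arbitrary $w_1$, one can take $C_0=\delta_1/p(z_1)$ whenever $y_1\ne\pi^\star(x_1)$. Neither value depends on $\lambda$ or $K$.*

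*Proof.* Condition (8) holds because $\alpha\lambda\le c/L_p$ and $\kappa\ge\kappa_0$. Also $\lambda\delta_1\le C_0\lambda p(z_1)\le C_0\Phi$. If $w_1=y_1$, then (3) gives $V^\star-V^{y_1}=-A^{\pi^\star}(y_1)+\gamma P^{y_1}(V^\star-V^{y_1})$, so $\delta_1\le p(z_1)/\rho_{\min}+\gamma\delta_1$. ∎

Thus $K=O(L_\lambda\Phi\,\varepsilon^{-2})$ iterations give $\min_{k\le K}\|G_\lambda(z_k)\|\le\varepsilon$. For $\lambda\ge1$, with $\Phi$ treated as a constant as in [1], this is $O(\lambda\varepsilon^{-2})$.

**Remark 3.1 (The original schedule).** On any bounded range of $\lambda$, the $\beta$ in (1) is bounded below, so Corollary 1 applies to (1) itself. As $\lambda\to\infty$, Theorem 1 still covers that $\beta$, but requires $\alpha=O(\lambda^{-2})$. Proposition 1 below shows that this requirement is necessary.

**Remark 3.2 (Value penalty).** Take instead $\hat p(x,y;w)=\sum_s\rho(s)(V_x^w(s)-V_x^y(s))$. If the resulting penalty is $L_p$-smooth and each $h_s$ is $L_h$-smooth, then (6) and (7) hold. The proofs of Lemma 1 and Theorem 1 then apply unchanged.

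### 3.7 Why the statement must be corrected

Consider one state, three actions, $\gamma=0$ and $f=0$. Let $X=Y$ be the disc of radius $R=1/4$ about the uniform distribution, in the plane of the simplex. Identify this plane isometrically with $\mathbb C$, placing the center at $0$.

With rewards $r_x=\tau\nabla h(x)$, we have $\pi^\star(x)=x$ and $p(x,y)=\tau D(y\|x)$. We use two regularizers:

- the quadratic $h=\frac12\|\cdot\|^2$, with $\tau=1$;
- negative entropy, with $\tau=1/3$.

In both cases $\tau\nabla^2h=I$ at the center. The disc lies in the relative interior of the simplex, so all assumptions of [1] hold. Write $\ell=\alpha\lambda$. In the quadratic case, $p=\frac12\|y-x\|^2$, $L_p=2$, and the algorithm is

$$w^+=\frac{w+\beta x}{1+\beta},\qquad x^+=\operatorname{Proj}[x+\ell(y-w^+)],\qquad y^+=\operatorname{Proj}[y+\ell(x-y)]. \tag{11}$$

**Proposition 1 (Counterexamples).**

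- *(a) In the quadratic case, for any stepsizes, there is an initialization with $\Phi=0$ and $G_\lambda(z_2)\ne0$.*
- *(b) For either regularizer, if $\ell>2\beta\tau$, then the supremum of $\Phi^{-1}\sum_{k\le K}\|G_\lambda(z_k)\|^2$ over initializations with $w_1=y_1\ne x_1$ grows at least exponentially in $K$.*
- *(c) In the quadratic case, if $2\beta<\ell\le1$, there is an orbit on which $\|G_\lambda(z_k)\|$ is a positive constant.*

Part (a) shows that a bound valid for all initializations must involve the initial tracker. Under (1), $\ell$ stays bounded below while $\beta\to0$ as $\lambda\to\infty$. Hence (b) refutes (2) for all large $\lambda$, whatever constants (1) hides. Under the restriction $\alpha\le1/L_\lambda$ imposed in Lemma 3 of [1], part (c) refutes the best-iterate conclusion as well.

*Proof.* (a) Take $x_1=y_1=0\ne w_1$. Then (11) gives $y_2=0\ne x_2$. The $y$-component of $G_\lambda(z_2)$ is $-\operatorname{Proj}[\ell x_2]/\alpha\ne0$.

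(b) The point $x=y=w=0$ is fixed, and the update is smooth near it. Its linearization is (11) without projections and with $\beta\tau$ in place of $\beta$. In the variables $(y-x,\,w-x)$, this is multiplication by

$$J=\begin{pmatrix}1-2\ell&\ell\zeta\\-\ell&(1+\ell)\zeta\end{pmatrix},\qquad\zeta=\frac1{1+\beta\tau}.$$

Since $\det(I-J)=\ell\zeta(2\beta\tau-\ell)<0$, the eigenvalues are real and satisfy $\nu<1<\mu$.

The two row sums of $J$ differ by $\beta\tau\zeta-\ell\ne0$, so $\mathbf 1=(1,1)^\top$ is not an eigenvector. Thus $(J-\nu I)\mathbf 1$ is a nonzero $\mu$-eigenvector. Its first entry $c_1$ is nonzero because $J_{12}\ne0$. The first entry $u_k$ of $J^{k-1}\mathbf 1$ satisfies $u_{k+1}-\nu u_k=c_1\mu^{k-1}$, so $\sum_{k\le K}u_k^2$ grows exponentially.

Now fix $K$, start from $x_1=0$ and $y_1=w_1=\sigma$, and let $\sigma\downarrow0$. Then $\Phi=\lambda\sigma^2/2+o(\sigma^2)$ and $\|G_\lambda(z_k)\|^2=2\lambda^2\sigma^2u_k^2+o(\sigma^2)$. The ratio in (b) therefore tends to $4\lambda\sum_{k\le K}u_k^2$.

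(c) For $\omega=e^{i\theta}$ with $0<\theta<\pi/2$, set

$$x_k=R\omega^k,\qquad y_k=Ux_k,\qquad w_{k+1}=Wx_k,\qquad U=\frac{\ell}{\omega-1+\ell},\qquad W=\frac{\beta}{1+\beta-\bar\omega}.$$

Since $|U|,|W|\le1$, these points lie in the disc, and they satisfy the $w$- and $y$-updates in (11). Projection is radial, so the $x$-update also holds if $N:=1+\ell(U-W)$ equals $m\omega$ for some real $m\ge1$.

Put $\xi=2-2\cos\theta$, $E_U=\ell^2+(1-\ell)\xi$ and $E_W=\beta^2+(1+\beta)\xi$. The last two are the squared moduli of the denominators of $U$ and $W$. Direct calculation gives

$$\frac{\operatorname{Im}(\bar\omega N)}{\sin\theta}=-1-\frac{\ell^2(1+\ell-\xi)}{E_U}+\frac{\ell\beta(1+\beta)}{E_W}.$$

At $\xi=0$ the right side is $\ell/\beta-2>0$. At $\xi=\ell\beta$ it is negative, because the first fraction is positive and the second is less than $1$. Choose a root $\xi\in(0,\ell\beta)$. Then $N=m\omega$ with $m$ real.

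Since $\beta<\ell/2\le1/2$, we have $E_W\le\ell^2\le E_U$. Therefore

$$1-\operatorname{Re}U=\frac{(1-\ell/2)\xi}{E_U}\le\frac{(1+\beta/2)\xi}{E_W}=1-\operatorname{Re}W.$$

It follows that $m\cos\theta=\operatorname{Re}N\ge1$, so $m\ge1$ and the sequence is an orbit.

An exact gradient step takes convex combinations of $x_k$ and $y_k$, so it needs no projection. Hence $\|G_\lambda(z_k)\|=\sqrt2\,\lambda R\,|1-U|>0$ for every $k$. ∎

## 4 Discussion: simplifications and limitations

**What the proof avoids.** The RL content of the argument is identity (3) and the optimality principle. The proof needs no three-point inequality, stationary or occupancy distribution, auxiliary dual sequence, or Lyapunov weight. It also does not use irreducibility, the constant $C_J$, or Lipschitz continuity of $\nabla_xQ$ in $x$, all of which appear in [1]. In the potentials of [5, 6], the state weights depend on the optimal policy and would move with $x$. The maximum over states has no such weights to control.

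**Where the original sketch fails.** Lemma 1 of [1] multiplies the drift $\|x_{k+1}-x_k\|$ by $\beta$. But the optimum moves by the same amount however small the tracker's step is. In (11), take $w_k=x_k\ne y_k$. The Bregman error of [1] rises from $0$ to $\|x_{k+1}-x_k\|/\sqrt2$, whereas that lemma, with $C_J=\tau=1$, allows only $\beta\|x_{k+1}-x_k\|$. For small $\beta$, Theorem 1 and Proposition 1 identify the correct relation as $\alpha\lambda=O(\beta)$.

**Limitations.** Like the theorem of [1], ours concerns exact gradients and stationarity of $F_\lambda$. With negative entropy, the smoothness assumption of [1] forces $Y$ to stay away from the boundary of the simplex, and we inherit that restriction. We have not optimized the dependence on $\tau$, $1-\gamma$ or $\rho_{\min}$.

## 5 Conclusion

Measuring the tracker by the square root of its value gap reduces the analysis of PBRL-SL to one elementary lemma and two summed inequalities. The rate announced in [1] holds without logarithmic factors when the tracker stepsize is constant and the initial tracking error is accounted for. The published schedule, in which that stepsize shrinks like $1/\lambda$, can fail to converge.

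## References

[1] Anonymous. Single-loop penalty methods for bilevel reinforcement learning. Submission to Agents4Science, 2025.

[2] H. Shen, Z. Yang, and T. Chen. Principled penalty-based methods for bilevel reinforcement learning and RLHF. *JMLR*, 26(114):1–49, 2025.

[3] S. Zeng, S. Bhatt, S. Ganesh, and A. Koppel. A Hessian-free actor-critic algorithm for bi-level reinforcement learning with applications to LLM fine-tuning. arXiv:2601.16399, 2026.

[4] M. Gaur, N. Saxena, and V. Aggarwal. Improved sample complexity analysis for first order bilevel reinforcement learning. arXiv:2611.01500, 2026.

[5] G. Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. *Mathematical Programming*, 198, 2023.

[6] Q. Chen, W. Li, Y. Sun, and K. Wei. Fast regularized policy mirror descent with one-step TD updates. arXiv:2609.39837, 2026.

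[7] S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 70(4), 2022.

[8] W. Zhan, S. Cen, B. Huang, Y. Chen, J. D. Lee, and Y. Chi. Policy mirror descent for regularized reinforcement learning: A generalized framework with linear convergence. arXiv:2105.11066, 2021.

[9] J. Bhandari and D. Russo. On the linear convergence of policy gradient methods for finite MDPs. In *AISTATS*, 2021.

[10] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

[11] Y. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140, 2013.

[12] M. Hong, H.-T. Wai, Z. Wang, and Z. Yang. A two-timescale framework for bilevel optimization: Complexity analysis and application to actor-critic. arXiv:2007.05170, 2020.

[13] Y. Zhou, J. Shu, L. Luo, J. Liu, D. Meng, G. Dai, and H. Ye. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263, 2026.

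[14] J. Yang, A. Orvieto, A. Lucchi, and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. arXiv:2112.05604, 2021.

[15] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[16] H. Li, F. Farnia, S. Das, and A. Jadbabaie. On convergence of gradient descent ascent: A tight local analysis. arXiv:2207.00957, 2022.

[17] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
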